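# On Following the Leader with Fixed-Direction Estimates in the Bandit Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit algorithm for linear costs has to estimate a cost vector from one observed number. Kujala and Elomaa attach a fixed direction to each decision and multiply it by the importance-weighted cost. By following the perturbed leader they obtain regret $O(\sqrt T)$ for experts and $O(T^{2/3})$ in general.

We show that this gap is inherent in the estimate. We consider a fixed finite decision set, in convex position on a hyperplane that avoids the origin, and an oblivious adversary. If the decisions are linearly dependent, the regret is $\Omega(T^{2/3})$ for every choice of directions and every history-independent perturbation. This assumes that the estimates have norm $O(T)$ and that the perturbed leader is followed with probability at least one half.

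More generally, let the algorithm choose its directions in each round from a fixed finite library. We prove that the optimal regret of a broad class of leader-following algorithms is $\Theta(T^{\alpha})$, where $\alpha$ is one of $2/3,\,4/7,\,8/15,\dots$ or their limit $1/2$. The exponent is determined by the chains of faces of the decision polytope, and every value occurs in a routing problem. For the regret measured on the estimated costs, the same classification holds over all algorithms that use the library.

## 1 Introduction

A common way to solve an online decision problem under bandit feedback is to form unbiased estimates of the costs, add them up, and favor the decisions that look best. Such an algorithm can be limited either by its decision rule or by its estimates. This paper determines the limit imposed by one natural family of estimates.

Let $X\subset\mathbb R^n$ be a set of $m\ge2$ decisions that spans $\mathbb R^n$. We assume throughout that every decision is a vertex of the convex hull of $X$, and that some vector $b$ satisfies $b\cdot x=1$ for all $x\in X$. Experts satisfy these assumptions. So do the routes between two nodes of an acyclic network, once we restrict to their span.

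An oblivious adversary fixes cost vectors $c_1,\dots,c_T$ with $c_t\cdot x\in[0,1]$ for all $x\in X$. In round $t$ the algorithm draws $x_t$ from a distribution $p_t$ and observes only $c_t\cdot x_t$. We write $c_{1:t}=c_1+\dots+c_t$, let $M(c)$ be a minimizer of $c\cdot x$ over $X$, and let $D$ be the $\ell_1$ diameter of $X$. The *regret* is

$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T c_t\cdot x_t-\min_{x\in X}c_{1:T}\cdot x .$$

*Follow the Perturbed Leader* (FPL) [1] was brought to this setting by Awerbuch and Kleinberg [3] and by McMahan and Blum [4]. Their algorithms learn only from separate sampling steps, and Dani and Hayes [5] showed that this separation limits the regret to order $T^{2/3}$.

Kujala and Elomaa [2] proposed estimates that can learn from every round. They fix vectors $v_x$ with $\sum_x v_xx^\top=I$ and set

$$\hat c_t=\frac{c_t\cdot x_t}{p_t(x_t)}\,v_{x_t}.\tag{1}$$

Their algorithm samples with probability $\gamma$ and otherwise plays $M(\hat c_{1:t-1}+r_t)$ for a random perturbation $r_t$. They bound the regret by $O(\sqrt T)$ for experts and by $O(T^{2/3})$ in general, and ask which regrets are achievable. The lower bound for separate sampling steps does not cover their algorithm.

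Regret of order $\sqrt T$, up to logarithms, was later attained by Dani, Hayes, and Kakade [6], by Abernethy, Hazan, and Rakhlin [7], and with FPL by Wei [8]. These algorithms all recompute their estimation directions from the current distribution or iterate. This leaves open whether a better fixed matrix $V=(v_x)$ and a better perturbation could achieve the same, and what is gained by switching among finitely many matrices.

We answer both questions. A matrix *serves* a face of the decision polytope if it compares the decisions of that face using only observations made on the face. The *depth* $j$ of a library of matrices is the length of the shortest chain of faces that no single member serves. We show that the optimal exponent is

$$\alpha_j=\frac{2^j}{2^{j+1}-1},\qquad \alpha_\infty=\frac12 .$$

**Table 1.** Earlier bounds and our results. Our rows give the optimal order of regret, for a fixed decision set and library, among algorithms that follow the leader with zero slack in the sense of Section 2.

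| Paper | Estimates | Decision set | Regret |
|---|---|---|---|
| Kujala and Elomaa [2] | one matrix | experts | $O(\sqrt T)$ |
| Kujala and Elomaa [2] | one matrix | general | $O(T^{2/3})$ |
| [6, 7, 8] | recomputed each round | general | $\tilde O(\sqrt T)$ |
| This paper | any one matrix | any with $m>n$ | $\Theta(T^{2/3})$ |
| | fewer than $m/(2n-2)$ matrices | any | $\Theta(T^{2/3})$ |
| | any library of depth $j$ | any | $\Theta(T^{\alpha_j})$ |
| | best 4, 5, and 6 matrices | square antiprism | $\Theta(T^{2/3})$, $\Theta(T^{4/7})$, $\Theta(\sqrt T)$ |

Serving a face is an analogue of local observability in partial monitoring [9]. There the question is whether a local estimate exists, which is always the case for linear bandits. Here one estimate has to be local for several nested faces at once, and this produces the infinite sequence of exponents. Lattimore [10] obtained the exponent $4/7$ for Rustichini's regret in a game with actions at several levels of suboptimality, and our cost sequences use a similar layering. The numbers $\alpha_j$ also arise in batched bandits [11], from a similar recursion. In our setting the number of updates is unrestricted.

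Section 2 defines libraries and the class of algorithms. Section 3 gives an FPL algorithm with regret $O(T^{\alpha_j})$. Section 4 proves the matching lower bound, and Section 4.1 applies it to the algorithm of Kujala and Elomaa. Section 5 computes the depth of several larger libraries.

## 2 Libraries of Unbiased Estimates

A *direction matrix* is a family $V=(v_x)_{x\in X}$ with $\sum_xv_xx^\top=I$. A *library* $\mathcal V$ is a set of $k\ge1$ direction matrices.

An algorithm *uses* $\mathcal V$ if in every round it selects a matrix $V_t\in\mathcal V$ and a distribution $p_t$, draws $x_t$ from $p_t$, and forms the estimate (1) with the columns of $V_t$. Both selections may depend arbitrarily on the past and on $T$. We require $p_t(x)>0$ whenever the column $v_x$ of $V_t$ is nonzero. Let $\mathbb E_{t-1}$ denote expectation given everything that precedes the draw of $x_t$. Then $\mathbb E_{t-1}\hat c_t=c_t$.

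Define the *surrogate regret* by

$$\widehat{\mathrm{Reg}}=\mathbb E\sum_{t=1}^Tc_t\cdot x_t-\mathbb E\min_{x\in X}\hat c_{1:T}\cdot x .$$

This is the expected regret of the means of the $p_t$ on the estimated costs, which is the quantity that a reduction to full information bounds. Jensen's inequality gives $\mathrm{Reg}\le\widehat{\mathrm{Reg}}$.

A *face* is the set of minimizers in $X$ of a linear function. For each face $F$ we fix a vector $h_F$ such that $h_F\cdot x=0$ on $F$ and $h_F\cdot x\in[\delta,1]$ on $X\setminus F$. Here $\delta\in(0,1]$ depends only on $X$. Such vectors exist because we may add multiples of $b$.

**Definition 1.** A matrix $V$ *serves* a face $F$ if $v_x\cdot(y-z)=0$ for all $y,z\in F$ and $x\notin F$. It serves a chain $F_1\subsetneq\dots\subsetneq F_j$ if it serves every $F_i$. The *depth* of $\mathcal V$ is the least $j$ such that some chain of $j$ faces is served by no member of $\mathcal V$. If there is no such chain, the depth is $\infty$.

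Single vertices and $X$ itself are always served, so a finite depth is at most $n-2$. For every $u$ in the span of the differences of decisions,

$$u=\sum_x(v_x\cdot u)\,x,\qquad \sum_xv_x\cdot u=0 .\tag{2}$$

The first identity follows by transposing $\sum_x v_xx^\top=I$. The second follows by taking the dot product with $b$.

An algorithm could compute its estimates and then ignore them. A lower bound on the true regret therefore needs some link between estimates and decisions. We use the following one, whose first part resembles the mean-based condition of Braverman et al. [12].

**Definition 2.** Let $\beta\in(0,1)$ be a constant. An algorithm that uses $\mathcal V$ *follows the leader* with slack $\zeta\ge0$ if the following hold almost surely on every cost sequence.

**(L)** For each round $t$ and each pair $y\ne z$ there is a number $\theta$, fixed before the game, such that

$$\hat c_{1:t-1}\cdot(y-z)>\theta+\zeta\ \Longrightarrow\ p_t(y)\le1-\beta,$$
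$$\hat c_{1:t-1}\cdot(y-z)<\theta-\zeta\ \Longrightarrow\ p_t(z)\le1-\beta .$$

**(P)** Every column $v_x$ of $V_t$ satisfies $p_t(x)\ge\beta\|v_x\|_1/T$.

Condition (L) holds with $\beta=1/4$ whenever one of the following rules is used with conditional probability at least $1/2$ in each round. The remaining probability may be spent in any way.

- **FPL with history-independent perturbations**, whose laws may depend on $t$ and $T$. Take $\zeta=0$ and let $\theta$ be a median of $-r_t\cdot(y-z)$.
- **FPL with conditionally symmetric perturbations, or exponential weights**, even when tuned from the history. Take $\theta=\zeta=0$.
- **The regularized leader** on the convex hull of $X$, played through any distribution with that mean, when the regularizer takes values in $[0,\zeta/2]$. Take $\theta=0$ and use Markov's inequality.

Condition (P) keeps the estimates of norm $O(T)$. It is the assumption $\epsilon\|v_x\|_1\le p(x)$ of [2, Section 4], with $\epsilon$ lowered from order $T^{-2/3}$ to order $1/T$. For a fixed matrix and the sampling distribution of [2], it holds with a constant $\beta$ as soon as $\gamma\ge1/T$.

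## 3 An Upper Bound for FPL with a Library

Our algorithm mixes uniform perturbations of several sizes. For finite depth, a size is used with probability inversely proportional to it, in the spirit of inverse gap weighting [14]. The analysis uses the usual smoothed potential of FPL, as in [13]. In this section $C$ denotes constants that depend only on $X$ and $\mathcal V$.

Let $U$ be uniform on $[-1,1]^n$. For $S\in\mathbb R^n$ and $\sigma>0$ put

$$g_S(x)=S\cdot x-\min_{y\in X}S\cdot y,\qquad A(S,\sigma)=\{x\in X: g_S(x)\le2D\sigma\}.$$

Let $G(S,\sigma)$ be the smallest face containing $A(S,\sigma)$.

**Lemma 1.** *There are $K\ge2$ and $\kappa>0$, depending only on $X$, such that $\Pr(M(S+\sigma'U)=x)\ge\kappa$ whenever $x\in G(S,\sigma)$ and $\sigma'\ge K\sigma$.*

*Proof.* The centroid of $A(S,\sigma)$ lies in the relative interior of the convex hull of $G(S,\sigma)$. It is therefore a convex combination of all members of $G(S,\sigma)$ with positive coefficients. Since $X$ has finitely many subsets, the coefficients can be taken to be at least some $\mu=\mu(X)>0$. The function $g_S$ is affine and is nonnegative on $X$. Hence $g_S(x)\le2D\sigma/\mu$ on $G(S,\sigma)$.

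Every $x\in X$ is a vertex. So there are $\delta',\kappa>0$ such that, with probability at least $\kappa$, we have $U\cdot(y-x)\ge\delta'$ for all $y\neq x$. On this event $x$ is the unique minimizer for $S+\sigma'U$, provided that $\sigma'\delta'>g_S(x)$. Any $K\geq 2$ larger than $2D/(\mu\delta')$ works. ∎

Define $\Phi_\sigma(S)=\mathbb E\min_x(S+\sigma U)\cdot x$ and $\bar x_\sigma(S)=\mathbb E\,M(S+\sigma U)$.

**Lemma 2.** *If $\|e\|_\infty\le\sigma$, then*

$$e\cdot\bar x_\sigma(S)\le\Phi_\sigma(S+e)-\Phi_\sigma(S)+\frac C\sigma\sum_{y,z\in A(S,\sigma)}\big(e\cdot(y-z)\big)^2 .$$

*Proof.* Let $y=M(S+\sigma U)$ and $z=M(S+e+\sigma U)$. Both lie in $A(S,\sigma)$, and

$$e\cdot\bar x_\sigma(S)-\Phi_\sigma(S+e)+\Phi_\sigma(S)=\mathbb E\big[(S+e+\sigma U)\cdot(y-z)\big]\le\mathbb E\,|e\cdot(y-z)| .$$

A given pair $y\ne z$ can occur only if $(S+\sigma U)\cdot(y-z)$ lies between $-e\cdot(y-z)$ and $0$. This has probability at most $|e\cdot(y-z)|/(2\sigma\|y-z\|_\infty)$. Summing over the pairs proves the claim. ∎

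**Table 2.** FPL with a library.

> The parameters are sizes $\sigma_0<\dots<\sigma_{J-1}$ and weights $1=w_0>\dots>w_J>0$, with sum $W$. In round $t$:
>
> 1. **Choice of matrix.** Select $V_t\in\mathcal V$ serving the nested faces $G(\hat c_{1:t-1},\sigma_i)$ for $0\le i\le J-2$.
> 2. **Sampling step.** With probability $w_J/W$, play a uniformly random decision.
>    **Exploitation step.** For each $i<J$, with probability $w_i/W$, play $M(\hat c_{1:t-1}+\sigma_iU)$ with a fresh $U$.
> 3. **Estimate.** Form $\hat c_t$ by (1), where $p_t$ is the overall law of the decision in step 2.

Step 1 is possible whenever $J$ is at most the depth. For finite depth $j$ we use the following sizes, both here and in the lower bound:

$$R=T^{\alpha_j},\qquad q=R^2/T=T^{1/(2^{j+1}-1)},\qquad \sigma_i=(T/R)\,q^{2^i}\quad(0\le i\le j).$$

They satisfy

$$\sigma_0=R,\qquad \sigma_{i}=R\sigma_{i-1}^2/T\ \ge\ q\,\sigma_{i-1},\qquad\sigma_j=T.\tag{3}$$

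**Theorem 1.** *Let $\mathcal V$ have depth $j\in\{1,2,\dots,\infty\}$. For all large $T$, the algorithm of Table 2 can be tuned so that $\mathrm{Reg}\le\widehat{\mathrm{Reg}}\le CT^{\alpha_j}$ on every cost sequence. It then follows the leader with $\beta=1/4$ and zero slack.*

*Proof.* Let $v_{\max}$ be the largest $\ell_\infty$ norm of a column in the library. Suppose for now that

$$\sigma_{i+1}\ge K\sigma_i\ \ (i\le J-2),\qquad W\le2,\qquad w_J\sigma_0\ge2mv_{\max}.\tag{4}$$

The sampling step gives $p_t(x)\ge w_J/(2m)$, so $\|\hat c_t\|_\infty\le\sigma_0$.

Fix $i<J$ and $y,z\in A(\hat c_{1:t-1},\sigma_i)$. We claim that

$$\mathbb E_{t-1}\big(\hat c_t\cdot(y-z)\big)^2\le\sum_x\frac{(v_x\cdot(y-z))^2}{p_t(x)}\le\frac C{w_{i+1}} .$$

For $i=J-1$ this follows from the sampling step. For $i\le J-2$, step 1 ensures that only decisions $x\in G(\hat c_{1:t-1},\sigma_i)$ contribute. By Lemma 1, each of them has $p_t(x)\ge\kappa w_{i+1}/2$.

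Apply Lemma 2 with $S=\hat c_{1:t-1}$ and $e=\hat c_t$, take expectations, and sum over $t$. Since $\mathbb EU=0$, we have $\Phi_\sigma(S)\le\min_xS\cdot x$ and $\Phi_\sigma(0)\ge-D\sigma$. Hence

$$\mathbb E\sum_tc_t\cdot\bar x_{\sigma_i}(\hat c_{1:t-1})-\mathbb E\min_x\hat c_{1:T}\cdot x\le D\sigma_i+\frac{CT}{\sigma_iw_{i+1}} .$$

For uniform sampling the corresponding difference is at most $CT$, because $\mathbb E\|\hat c_t\|_1\le C$. Averaging with the weights $w_i/W$ gives

$$\widehat{\mathrm{Reg}}\le C\left(w_JT+\sum_{i<J}\Big(w_i\sigma_i+\frac{Tw_i}{\sigma_iw_{i+1}}\Big)\right).\tag{5}$$

If $j$ is finite, take $J=j$, the sizes (3), and $w_i=R/\sigma_i$. Then (4) holds for large $T$, since $w_J\sigma_0=q\to\infty$. Each of the $2j+1$ terms in (5) equals $R$.

If $j=\infty$, take $\sigma_i=K^i\sqrt T$ and $w_i=K^{-2i}$. Let $J$ be the largest index with $w_J\sqrt T\ge2mv_{\max}$. Then (4) holds and $w_JT=O(\sqrt T)$. The sum in (5) is at most $(1+K^2)\sqrt T\sum_iK^{-i}$.

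Finally, the perturbation in the exploitation step is independent of the history, and the sampling probability is at most $1/2$. This gives (L). Condition (P) follows for large $T$ from $p_t(x)\ge v_{\max}/\sigma_0$ and $\sigma_0=o(T)$. ∎

## 4 A Matching Lower Bound

For infinite depth the standard bound $\Omega(\sqrt T)$ suffices, and it holds for every algorithm. Take $c_t=b/2\pm g$ with independent random signs, where $g\cdot x$ is nonconstant on $X$ and bounded by $1/2$ in absolute value. The algorithm pays $T/2$ in expectation, while the best decision pays $T/2-\Omega(\sqrt T)$.

From now on the depth $j$ is finite, and $F_1\subsetneq\dots\subsetneq F_j$ is a chain that no member of $\mathcal V$ serves. Put

$$\|V\|=\max_{y,z\in X}\sum_x|v_x\cdot(y-z)|,\qquad\Lambda=\max_{V\in\mathcal V}\|V\| .$$

By (2), $y-z=\sum_x(v_x\cdot(y-z))(x-z)$. Taking $y,z$ at distance $D$ shows that $\Lambda\ge1$.

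Choose $\rho\in(0,1]$ so that every $V\in\mathcal V$ has a *witness*. By this we mean an index $i$ and decisions $y,z\in F_i$ and $x\notin F_i$ with

$$|v_x\cdot(y-z)|\ge\rho\Lambda .$$

The constants below depend on the library only through $k$ and $\rho$.

During the first $\tau=\lceil T/2\rceil$ rounds the adversary repeats the cost vector

$$c=\frac b2+\frac1{2j}\sum_{i=1}^j\frac{\sigma_i}T\,h_{F_i},$$

where the sizes are those of (3). All costs lie in $[1/2,1]$. The gap $\Delta(x)=c\cdot x-1/2$ vanishes on $F_1$, and for $1\le i\le j$,

$$\Delta(x)\le\frac{\sigma_{i-1}}{2T}\quad(x\in F_i),\qquad\quad\Delta(x)\ge\frac{\delta\sigma_i}{2jT}\quad(x\notin F_i).\tag{6}$$

The idea is as follows. An algorithm with regret $\eta R$ can play outside $F_i$ only with probability about $\eta R/\sigma_i$. Whichever matrix it selects, some comparison inside some $F_i$ relies on such a rare decision. That comparison collects noise of order $\sqrt{T\sigma_i/(\eta R)}=\sigma_{i-1}/\sqrt\eta$, which exceeds every true cumulative gap inside $F_i$.

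We will often use the following consequence of (1). For $u=(y-z)/\Lambda$ and any admissible cost vector,

$$\mathbb E_{t-1}|u\cdot\hat c_t|\le1.\tag{7}$$

**Lemma 3.** *There are $a,\eta_0>0$, depending only on $X,k,\rho$, with the following property. Let $0<\eta\le\eta_0$, and let $T$ be so large that $q\ge\eta^{-1/2}$. Suppose that an algorithm using $\mathcal V$ has $\mathbb E\sum_{t\le\tau}\Delta(x_t)\le\eta R$. Then there are an index $i$ and distinct $y,z\in F_i$ such that, with $u=(y-z)/\Lambda$, the martingale $N_t=u\cdot(\hat c_{1:t}-tc)$ satisfies*

$$\mathbb E|N_\tau|\ge a\,\sigma_{i-1}/\sqrt\eta .$$

The proof is in Appendix A. The first consequence needs neither (L) nor (P).

**Theorem 2.** *Let $\mathcal V$ have finite depth $j$. There are $\eta>0$ and $T_0$, depending only on $X,k,\rho$, such that for $T\ge T_0$ every algorithm using $\mathcal V$ has $\widehat{\mathrm{Reg}}\ge\eta T^{\alpha_j}$ on some cost sequence.*

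*Proof.* Let the costs be zero after round $\tau$, and suppose that $\widehat{\mathrm{Reg}}<\eta R$. On this sequence $\mathrm{Reg}=\mathbb E\sum_{t\le\tau}\Delta(x_t)$, so Lemma 3 applies.

By (6), the true total costs of $y$ and $z$ are at most $(\tau+\sigma_{i-1})/2$. Their estimation errors have mean zero and differ by $\Lambda N_\tau$. The smaller of the two errors therefore has expectation $-\Lambda\,\mathbb E|N_\tau|/2$. The algorithm pays at least $\tau/2$, so

$$\widehat{\mathrm{Reg}}\ge\frac{\mathbb E|N_\tau|-\sigma_{i-1}}2\ge\Big(\frac a{\sqrt\eta}-1\Big)\frac{\sigma_{i-1}}2 .$$

For small $\eta$ this is at least $R$, a contradiction. ∎

To turn the noise into true regret, the adversary spends the second half of the game favoring either $y$ or $z$. It cannot see the sign of the noise, but one of the two continuations is expensive in expectation.

**Theorem 3.** *Let $\mathcal V$ have finite depth $j$. There are $\eta>0$ and $T_0$, depending only on $X,k,\rho,\beta$, such that the following holds for $T\ge T_0$. If an algorithm uses $\mathcal V$ and follows the leader with slack $\zeta$, then its worst-case regret $\mathcal R$ satisfies*

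$$\mathcal R+\zeta\ge\eta\,T^{\alpha_j}.$$

*Proof.* Suppose that $\mathcal R+\zeta<\eta R$. The continuation by zero costs shows that Lemma 3 applies. Take $i,y,z,u$ and $N_t$ from it. Let $Z=u\cdot\hat c_{1:\tau}$, let $Z'$ be an independent copy of $Z$, and put $Y=|Z-Z'|$.

We first show that $Y$ remains large when it is truncated at $T$. By (P) and (7), the increments $\xi_t=N_t-N_{t-1}$ satisfy

$$|\xi_t|\le BT,\qquad \mathbb E_{t-1}\xi_t^2\le2BT,\qquad\text{where } B=1+D/\beta .$$

Let $\nu$ be the first time at which $|N_t|>T$. Doob's inequality gives $\Pr(\nu\le\tau)\le\mathbb E|N_\tau|/T$. On this event, the conditional expectation of $N_\tau^2$ given the history up to $\nu$ is at most $(1+B)^2T^2+2BT^2$. Off this event, $N_\tau^2\le T|N_\tau|$. Hence

$$\mathbb EN_\tau^2\le B'T\,\mathbb E|N_\tau|,\qquad\text{where } B'=1+(1+B)^2+2B .$$

We have $\mathbb EY\ge\mathbb E|N_\tau|$ by Jensen's inequality, and $\mathbb EY^2=2\,\mathbb EN_\tau^2$. The inequality $\min(Y,h)\ge Y-Y^2/(4h)$ with $h=B'T$ now gives

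$$\mathbb E\min(Y,T)\ge\frac{\mathbb E\min(Y,B'T)}{B'}\ge\frac{\mathbb E|N_\tau|}{2B'}\ge\frac{a\,\sigma_{i-1}}{2B'\sqrt\eta}.\tag{8}$$

Next consider two continuations after round $\tau$. One repeats the cost vector $h_{\{y\}}$ and the other repeats $h_{\{z\}}$. Write $\Pr_y$ and $\Pr_z$ for the resulting laws, which agree on the first $\tau$ rounds. Compare the algorithm with $y$ in the first case and with $z$ in the second. By (6),

$$2\mathcal R+\sigma_{i-1}\ge\delta\sum_{s=1}^{T-\tau}\Big(\Pr\nolimits_y(x_{\tau+s}\ne y)+\Pr\nolimits_z(x_{\tau+s}\ne z)\Big).\tag{9}$$

Fix $s$, and let $\Lambda\theta_s$ be the threshold in (L) for the pair $y,z$ in round $\tau+s$. Condition on the first $\tau$ rounds. Under either continuation, (7) and Markov's inequality show that $|u\cdot\hat c_{1:\tau+s-1}-Z|\le2s$ with probability at least $1/2$.

If $Z>\theta_s+\zeta+2s$, then by (L) and $\Lambda\geq 1$ the algorithm misses $y$ with conditional probability at least $\beta/2$. If $Z<\theta_s-\zeta-2s$, the same holds for $z$. The term with index $s$ in (9) is therefore at least

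$$\frac\beta2\Pr\big(|Z-\theta_s|>\zeta+2s\big)\ge\frac\beta4\Pr(Y>2\zeta+4s).$$

The right-hand side no longer involves the threshold. Since $T-\tau\ge T/4$, the number of indices $1\le s\le T-\tau$ with $Y>2\zeta+4s$ is at least $\min(Y,T)/4-\zeta/2-1$. Combining this with (8) and (9),

$$2\mathcal R+\sigma_{i-1}\ge\frac{\delta\beta}4\left(\frac{a\,\sigma_{i-1}}{8B'\sqrt\eta}-\frac\zeta2-1\right).$$

Each of $\mathcal R$, $\zeta$, and $1$ is at most $R\le\sigma_{i-1}$. Dividing by $\sigma_{i-1}$ gives a contradiction when $\eta$ is a sufficiently small constant. ∎

### 4.1 Restriction to a Single Matrix

We now return to the setting of [2]. If $m=n$, the decisions form a basis, and the problem is the expert setting up to a change of coordinates. The only direction matrix is then the dual basis. It serves every face, so the optimal regret is $\Theta(\sqrt T)$. The next theorem shows that this is the only case in which the exponent $2/3$ can be improved, even if the matrix is tuned to the horizon.

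**Theorem 4.** *Let $m>n$. There are $\eta>0$ and $T_0$, depending only on $X$ and $\beta$, such that the following holds for every $T\ge T_0$ and every direction matrix $V$. An algorithm that uses $\{V\}$ and follows the leader with slack $\zeta$ has worst-case regret at least $\eta T^{2/3}-\zeta$.*

*Proof.* Let $\|V\|_{\rm off}$ be the maximum of $|v_x\cdot(y-z)|$ over all edges $\{y,z\}$ of the polytope and all $x\notin\{y,z\}$. It suffices to find $\rho=\rho(X)>0$ with $\|V\|_{\rm off}\ge\rho\|V\|$ for every direction matrix. Then $\{V\}$ has depth one, and Theorem 3 applies with constants independent of $V$.

Consider the linear space of all $V$ such that $\sum_xv_xx^\top=\mu I$ for some real $\mu$. Both $\|\cdot\|_{\rm off}$ and $\|\cdot\|$ are seminorms on this finite-dimensional space. It is therefore enough to show that $\|V\|_{\rm off}=0$ implies $\|V\|=0$.

Suppose that $\|V\|_{\rm off}=0$. Since $m>n$, the polytope has dimension at least two. Balinski's theorem [15] states that the graph of a $d$-dimensional polytope is $d$-connected. Our graph thus stays connected when a vertex $x$ is removed, and so the function $y\mapsto v_x\cdot y$ is constant on $X\setminus\{x\}$.

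Call $x$ *dependent* if it has a nonzero coefficient in some linear dependence among the decisions. The coefficients of a dependence sum to zero, so such an $x$ is an affine combination of the other decisions. For dependent $x$, the function $y\mapsto v_x\cdot y$ is therefore constant on all of $X$.

For all $y,z\in X$ we have

$$\mu(y-z)=\sum_x\big(v_x\cdot(y-z)\big)\,x.\tag{10}$$

As $m>n$, there are two distinct dependent decisions. Taking them as $y$ and $z$ makes every coefficient on the right vanish. Hence $\mu=0$.

For arbitrary $y,z$, the right-hand side of (10) is now a linear dependence. A nonzero coefficient could occur only at a dependent $x$, where we have just seen that it is zero. Thus $\|V\|=0$. ∎

In particular, take the algorithm of [2] with any fixed direction matrix, any history-independent perturbation laws, and any $\gamma\in[1/T,1/2]$. Its regret is $\Omega(T^{2/3})$ already on the network with two consecutive pairs of parallel links.

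## 5 The Case of Several Matrices

By Theorems 1–3, finding the optimal exponent of a library amounts to computing its depth. We first observe that a library has to be large before it helps at all.

**Proposition 1.** *Every library with fewer than $m/(2n-2)$ matrices has depth one.*

*Proof.* If $V$ serves an edge $\{y,z\}$, then by (2) the vector $(v_x\cdot(y-z))_{x\in X}$ equals $1$ at $y$, $-1$ at $z$, and $0$ elsewhere. These vectors lie in a space of dimension $n-1$. A spanning forest of the edges served by $V$ thus has at most $n-1$ edges, and the served edges touch at most $2n-2$ vertices. Every vertex lies on an edge, so some edge is served by no member of the library. ∎

Our examples use *basis matrices*. For a basis $Q\subseteq X$, take the dual basis as the columns indexed by $Q$, and set the other columns to zero. By (2) and a dimension count, this matrix serves a face $F$ of positive dimension exactly when

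$$|Q\cap F|=\dim F+1.\tag{11}$$

Consider routing through $d\ge2$ consecutive pairs of parallel links. Up to a linear change of coordinates, $X=\{1\}\times\{0,1\}^d$. We omit the first coordinate.

**Theorem 5.** *For this decision set:*

1. *Every library with fewer than $2^{d-1}$ matrices has depth one, and some library with $2^{d-1}$ matrices has infinite depth.*
2. *Some library of basis matrices has depth exactly $d-1$. Hence every exponent $\alpha_j$ occurs.*

*Proof.* The cube has $2^{d-1}$ disjoint edges with the same difference vector. By (2), a matrix serves at most one of them.

For infinite depth, take one basis for each vertex of even weight, consisting of that vertex and its neighbors. By (11), this basis serves every face through the vertex. In any chain, the smallest face of positive dimension contains an even vertex. So every chain is served.

For the second claim, call a chain with one face of each dimension $1,\dots,d-1$ a *flag*, and fix a flag $\mathcal F$. The vertices of a shortest path between opposite corners of the cube form a basis. Let $\mathcal V$ consist of all such path bases that do not serve $\mathcal F$. We must show that every chain of at most $d-2$ faces is served.

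After discarding single vertices and $X$, such a chain extends to at least two flags. It therefore extends to a flag $\mathcal G\ne\mathcal F$. By symmetry we may assume that $\mathcal G$ consists of the faces $G_l=\{x:x_{l+1}=\dots=x_d=0\}$. Consider the path

$$e_1,\quad0,\quad e_2,\quad e_2+e_3,\quad\dots,\quad e_2+\dots+e_d$$

and its mirror image under $x_1\mapsto1-x_1$. Both serve $\mathcal G$.

By (11), a face of positive dimension served by a path basis is the smallest face containing some subpath. Subpaths that include the first vertex give the faces $G_l$ and $X$. All other subpaths lie in $\{x_1=0\}$ for the first path and in $\{x_1=1\}$ for the second. Thus $\mathcal G$ is the only flag served by both paths, and at least one of them belongs to $\mathcal V$. ∎

The libraries in the second claim were designed to miss one flag. An intermediate exponent can also arise for the best library of a given size. Let $X$ be the eight vertices of a square antiprism, with a constant coordinate appended. Its ten facets are the squares $\{a_1,\dots,a_4\}$ and $\{a'_1,\dots,a'_4\}$ and the triangles

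$$P_i=\{a_i,a_{i+1},a_i'\},\qquad P_i'=\{a_i',a_{i+1}',a_{i+1}\},$$

with indices modulo four.

**Theorem 6.** *On the square antiprism, the largest depth of a library with at most $k$ matrices is $1$ for $k\le4$, is $2$ for $k=5$, and is $\infty$ for $k\ge6$. The optimal exponents are therefore $2/3$, $4/7$, and $1/2$.*

*Proof.* Here $n=4$, so the depth is $1$, $2$, or $\infty$.

Suppose that a matrix serves two facets. Their planes have a common nonzero direction $u$. By (2), at least two of the coefficients $v_x\cdot u$ are nonzero, and the corresponding decisions lie in both facets. So the two facets share an edge.

The adjacency graph of the facets is bipartite, with the first square and the triangles $P_i'$ on one side. Hence a matrix serves at most two facets, and four matrices leave some facet unserved.

No matrix serves two opposite edges of a square, since they are parallel and disjoint. For infinite depth, each square must be served together with each of its edges, and hence by at least two matrices. Counting the eight triangles as well gives at least twelve incidences between matrices and facets. This requires six matrices.

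For the constructions, note that a basis containing a triangle serves the triangle and its edges, and that every edge lies in a triangle. The five bases

$$P_1\cup\{a_3\},\quad P_1'\cup\{a_3'\},\quad P_2\cup P_2',\quad P_3\cup P_3',\quad P_4\cup P_4'$$

serve every facet and every edge. Their depth is therefore two. The six bases

$$P_2\cup\{a_1\},\quad P_3\cup\{a_1\},\quad P_2'\cup\{a_1'\},\quad P_3'\cup\{a_1'\},\quad P_1\cup P_1',\quad P_4\cup P_4'$$

serve every facet together with each of its edges. Their depth is infinite. ∎

## 6 Conclusions and Discussion

Under our standing assumptions on the decision set and conditions (L) and (P), both exponents of Kujala and Elomaa are the best possible for their estimates. A single linear dependence among the decisions moves the regret from $\sqrt T$ to $T^{2/3}$. Finite libraries fill this gap with the discrete sequence $4/7,\,8/15,\,16/31,\dots$. Any improvement on $2/3$ needs at least $m/(2n-2)$ matrices, which in routing problems can be exponential in the size of the network.

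These results concern a family of estimates rather than the minimax regret of linear bandits. They determine the dependence on $T$ only. We have not optimized the dependence on the decision set, and we make no claim about running time.

Two questions remain open. First, Theorem 2 needs no lower bound on the probabilities, whereas Theorem 3 uses (P). What is the true regret of FPL when (P) is dropped? Second, is every $\alpha_j$ the exponent of the best library of some size on some decision set, as $4/7$ is for the antiprism?

## References

1. Kalai, A., Vempala, S.: Efficient algorithms for online decision problems. Journal of Computer and System Sciences **71**(3) (2005) 291–307
2. Kujala, J., Elomaa, T.: On following the perturbed leader in the bandit setting. In: Algorithmic Learning Theory (2005)
3. Awerbuch, B., Kleinberg, R.D.: Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. In: ACM Symposium on Theory of Computing (2004) 45–53
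4. McMahan, H.B., Blum, A.: Online geometric optimization in the bandit setting against an adaptive adversary. In: Conference on Learning Theory (2004) 109–123
5. Dani, V., Hayes, T.P.: Robbing the bandit: Less regret in online geometric optimization against an adaptive adversary. In: ACM-SIAM Symposium on Discrete Algorithms (2006)
6. Dani, V., Hayes, T.P., Kakade, S.M.: The price of bandit information for online optimization. In: Advances in Neural Information Processing Systems (2007) 345–352
7. Abernethy, J., Hazan, E., Rakhlin, A.: Competing in the dark: An efficient algorithm for bandit linear optimization. In: Conference on Learning Theory (2008)
8. Wei, C.-Y.: Follow the perturbed leader for linear bandits: $\sqrt T$ regret over general action sets. arXiv:2610.17818 (2026)
9. Bartók, G., Foster, D.P., Pál, D., Rakhlin, A., Szepesvári, C.: Partial monitoring: Classification, regret bounds, and algorithms. Mathematics of Operations Research **39**(4) (2014) 967–997
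10. Lattimore, T.: Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret. arXiv:2202.10997 (2022)
11. Perchet, V., Rigollet, P., Chassang, S., Snowberg, E.: Batched bandit problems. Annals of Statistics **44**(2) (2016) 660–681
12. Braverman, M., Mao, J., Schneider, J., Weinberg, S.M.: Selling to a no-regret buyer. In: ACM Conference on Economics and Computation (2018)
13. Abernethy, J., Lee, C., Tewari, A.: Fighting bandits with a new kind of smoothness. In: Advances in Neural Information Processing Systems (2015)
14. Abe, N., Long, P.M.: Associative reinforcement learning using linear probabilistic concepts. In: International Conference on Machine Learning (1999)
15. Balinski, M.L.: On the graph structure of convex polyhedra in $n$-space. Pacific Journal of Mathematics **11** (1961) 431–434

## A Proof of Lemma 3

*Proof.* We first find many rounds in which one comparison relies on a rarely played decision. We then show that the resulting noise cannot cancel.

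On every run, some matrix is used in at least $\tau/k$ of the first $\tau$ rounds. Hence there is a fixed $V\in\mathcal V$ for which this happens with probability at least $1/k$. Let $i,y,z,x$ be its witness, and put

$$C_0=\frac{16jk^2}\delta,\qquad\bar p=\frac{C_0\eta R}{\sigma_i},\qquad H=\frac{\sigma_{i-1}}{\sqrt\eta},\qquad\eta_0=\frac\rho{4C_0}.$$

From (3) and the assumptions on $\eta$ and $T$ we get

$$\bar p\le\rho/4,\qquad\bar pH^2=C_0T,\qquad H\le T.\tag{12}$$

Since $x\notin F_i$, inequality (6) gives $\mathbb E\sum_{t\le\tau}p_t(x)\le2j\eta RT/(\delta\sigma_i)$. The expected number of rounds $t\le\tau$ with $p_t(x)>\bar p$ is therefore at most $T/(8k^2)\le\tau/(4k^2)$. By Markov's inequality, this number exceeds $\tau/(2k)$ with probability at most $1/(2k)$.

Call a round $t\le\tau$ *noisy* if $V_t=V$ and $p_t(x)\le\bar p$. This is decided before $x_t$ is drawn. Let $\mathcal A$ be the event that there are at least $T/(4k)$ noisy rounds. We have shown that $\Pr(\mathcal A)\ge1/(2k)$.

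Let $\xi_t=N_t-N_{t-1}$ and $\phi(h)=\min(h^2,|h|)$. In a noisy round, $x$ is played with some probability $p\in(0,\bar p]$. We have $c\cdot x\ge1/2$ and $|v_x\cdot u|\ge\rho$, and (7) gives $|u\cdot c|\le1$. When $x$ is played, it follows that

$$|\xi_t|\ge\frac\rho{2p}-1\ge\frac\rho{4p}.$$

By (12), every noisy round thus satisfies

$$\mathbb E_{t-1}\,\phi(\xi_t/H)\ge\min\Big(\frac{\rho^2}{16pH^2},\frac\rho{4H}\Big)\ge\frac{a_1}T,\qquad\text{where } a_1=\frac{\rho^2}{16C_0}.\tag{13}$$

Now take the convex function $\psi(s)=\sqrt{1+s^2}-1$. It satisfies $0\le\psi(s)\le|s|$ and $|\psi'|\le1$, and $\psi''\ge1/12$ on $[-2,2]$. For $|s|\le1$,

$$\psi(s+h)-\psi(s)-\psi'(s)h\ge\phi(h)/24 .$$

This follows from Taylor's theorem when $|h|\le1$, and then from convexity in $h$ when $|h|>1$. For all other $s$, the left-hand side is nonnegative.

Apply this with $s=N_{t-1}/H$ and $h=\xi_t/H$, and sum over $t\le\tau$. The linear terms have expectation zero. Writing $\omega=\mathbb E|N_\tau|/H$ and using (13),

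$$\omega\ \ge\ \mathbb E\,\psi(N_\tau/H)\ \ge\ \frac1{24}\,\mathbb E\sum_{t\le\tau}\mathbf 1\{|N_{t-1}|\le H\}\,\mathbb E_{t-1}\phi(\xi_t/H)\ \ge\ a_2\Pr\Big(\mathcal A,\ \max_{t\le\tau}|N_t|\le H\Big),$$

where $a_2=a_1/(96k)$.

Doob's inequality gives $\Pr(\max_{t\le\tau}|N_t|>H)\le\omega$. Hence $\omega\ge a_2\big(1/(2k)-\omega\big)$, and the lemma follows with $a=a_2/(2k(1+a_2))$. Since $j\le n-2$, both $a$ and $\eta_0$ are bounded below in terms of $X$, $k$, and $\rho$ alone. ∎
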